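# Decoding ProbMinHash – Optimal Similarity Estimation from Signatures That Store No Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProbMinHash maps a weighted set to a signature of $m$ elements. The probability Jaccard similarity is then estimated by counting equal components, and the weights are discarded. This paper shows that much of the discarded information can be recovered, because every stored element is the seed of its own hash values. Let $v$ measure the number of distinct elements to be expected in a signature. For all four ProbMinHash algorithms, and without changing the signatures, we obtain an unbiased similarity estimator with variance $O(v/m^2)$ instead of $O(1/m)$. This is $O(n/m^2)$ for sets of $n$ elements, and $O(m^{1/a-2})$ for Zipf weights with exponent $a>1$ on any number of elements. The estimator rests on a decoder that reruns the hash algorithm in a loop. For the two algorithms with independent components, the decoder recovers the weights with expected error at most $v/m$ in expected time $O(m\log^2 m)$. Both error bounds are optimal up to constant factors, for every weight profile with $v\ge2$ and whatever the correlation between the components.

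## 1 Introduction

Large collections of weighted sets are often compared through short signatures. A weighted set is a nonnegative function $w$ with finite nonempty support. We write $n$ for the size of the support and $p=w/\sum_d w(d)$. The probability Jaccard similarity [1] is

$$J_P(w_A,w_B)=\sum_e J_e,\qquad J_e=\Big(\sum_d\max\Big(\frac{w_A(d)}{w_A(e)},\frac{w_B(d)}{w_B(e)}\Big)\Big)^{-1},\tag{1}$$

where $e$ runs over the common support. P-MinHash [1] and the much faster ProbMinHash algorithms of Ertl [2] generalize minwise hashing [3]. They compute the signature

$$z_k(w)=\operatorname*{arg\,min}_{d:\,w(d)>0}\ x_k(d)/w(d),\qquad k=1,\dots,m.$$

The hash values $x_k(d)$ are standard exponential and come from a generator seeded with $d$. Each $z_k(w)$ has distribution $p$, and the indicator $C_k=\mathbb 1(z_k(w_A)=z_k(w_B))$ has mean $J_P$.

The standard estimator is $\frac1m\sum_kC_k$. Its variance is $J_P(1-J_P)/m$ for P-MinHash, ProbMinHash1 and ProbMinHash2. ProbMinHash3 and ProbMinHash4 correlate the components, and the experiments in [2] show that this reduces the variance by a factor of up to about two for small sets.

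### 1.1 Incorporating the Seeds

These signatures consist of elements, so anyone holding one can regenerate all hash values of the elements in it. We ask what this reveals about the weights, and whether counting is then still the right estimator.

For $w=(\theta,1-\theta)$, the first element wins component $k$ exactly if $x_k(1)/(x_k(1)+x_k(2))<\theta$. Counting determines $\theta$ to within about $m^{-1/2}$. The regenerated thresholds confine it to an interval of length about $1/m$.

In general the support is unknown and most of it may be missing from the signature. The relevant quantity turns out to be the *visible size*

$$v(w)=\sum_d\min(1,m\,p(d))\ \le\ \min(n,m).$$

It bounds the expected number of distinct elements in the signature. For independent components that expectation is also at least $(1-1/e)\,v(w)$.

### 1.2 Related Work

Much of the work on the estimation error modifies the signature. Examples for unweighted sets are SuperMinHash [4], fast similarity sketching [5] and circulant hashing [6], [7]. Other work improves the estimator using set sizes or stored minima [8], [9]. We know of no earlier estimator for $J_P$ that converges faster than $m^{-1/2}$ on the signatures of [1], [2].

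The closest work in spirit is by Cohen and Kaplan [10]. They showed that known seeds improve estimation from weighted samples, and they built estimators from minimal consistent data vectors. Their samples contain the weights of the sampled keys, while ours contain none. The improvement from $m^{-1/2}$ to $1/m$ by consistent reconstruction is known for quantized linear measurements [11], [12].

Several of our tools are borrowed. The decoder is a Bellman–Ford iteration and resembles an ascending auction [13]. Lemma 1 is an instance of the leave-one-out argument of [14], [15]. Lemma 2 explores a shortest path tree in the manner of [16]. The estimator is a control variate with sample splitting [17], and a related bias correction is used for convex hulls in [18]. The first part of Lemma 3 adapts Owen's variance bound for Latin hypercube sampling [19].

### 1.3 Applications

Signatures that are already stored can be evaluated more accurately without access to the original data. They can also be used for other similarities, such as the normalized weighted Jaccard similarity $J_N$. Conversely, a signature should not be expected to conceal the weights from someone who knows the generator.

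### 1.4 Our Contributions

We call P-MinHash, ProbMinHash1 and ProbMinHash2 *uncorrelated*, and ProbMinHash3 and ProbMinHash4 *correlated*. The variants 1a and 3a produce the same signatures as 1 and 3.

**Theorem 1.** For the uncorrelated algorithms, a weighted set $\hat w$ can be computed from the signature such that
$$\mathbb E\,[1-J_P(w,\hat w)]\le v(w)/m.$$
For ProbMinHash1 and ProbMinHash2 this takes expected time $O(m\log^2m)$, independently of $n$.

Substituting decoded weights into (1) guarantees an error of order $v/m$, which improves on counting only for $v<\sqrt m$. The main result achieves the error $\sqrt v/m$ and has no bias.

**Theorem 2.** Let $m\ge4$ be even. For P-MinHash and each of the four ProbMinHash algorithms, there is an unbiased estimator $\tilde J$ of $J_P$ that uses only the two signatures and the generator, with
$$\operatorname{Var}\tilde J\le\frac{4\,(v(w_A)+v(w_B))+1}{m^2-4}.$$
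For ProbMinHash1 and ProbMinHash2 it takes expected time $O(m\log^2m)$.

For a probability vector $\pi$ with finite support, let $\mathcal W(\pi)$ be the set of all $w$ with $0\le w\le\pi$ and $\sum_dw(d)\ge\frac12$. Every such $w$ has $v(w)\le2v(\pi)$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Suppose that for each $k$ the values $x_k(d)$ are independent and standard exponential, with arbitrary dependence between different $k$. Let $v(\pi)\ge2$, and allow the use of $\pi$ and of all hash values in addition to the signatures.

(a) Every decoder has $\mathbb E[1-J_P(w,\hat w)]\ge c\,v(\pi)/m$ for some $w\in\mathcal W(\pi)$.

(b) Every estimator of $J_P$ has mean squared error at least $c\,v(\pi)/m^2$ for some $w_A,w_B\in\mathcal W(\pi)$.

Thus a single estimator, which does not know $\pi$, is minimax optimal up to a constant factor on all these classes at once. In particular, the optimal mean squared error for sets of at most $n\ge2$ elements is $\Theta(\min(n,m)/m^2)$. No correlation of the components can improve this order.

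## 2 Methodology

### 2.1 Hash Values

We assume an ideal generator and exact arithmetic, and use the following properties of the algorithms in [2]. The vectors $(x_1(d),\dots,x_m(d))$ do not depend on $w$ and are independent for different $d$. For the uncorrelated algorithms all their entries are independent.

The correlated algorithms divide $[0,\infty)$ into fixed intervals. Each element places an independent point in every interval, distributed as a standard exponential variable conditioned on that interval. The intervals receive labels from $\{1,\dots,m\}$, and $x_k(d)$ is the first point with label $k$.

- In ProbMinHash3, the $j$-th interval has probability $\frac1m(1-\frac1m)^{j-1}$, and the labels are independent and uniform.
- In ProbMinHash4, there are $m$ intervals of probability $\frac1m$, and the labels form a uniformly random permutation.

In all cases the components are exchangeable. Given all other hash values, $x_k(d)$ has a continuous distribution. Every ProbMinHash algorithm generates the labeled points of an element in ascending order, at constant expected cost per point.

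### 2.2 Weight Decoding

Fix $w$ and write $z_k=z_k(w)$. For a nonempty set $K$ of components, let $V_K=\{z_k:k\in K\}$. We call a function $y$ with support $V_K$ *feasible* for $K$ if

$$y(z_k)\ \ge\ x_k(z_k)\,\max\Big(1,\ \max_{d\in V_K}\frac{y(d)}{x_k(d)}\Big)\qquad\text{for all }k\in K.\tag{2}$$

This says that $z_k$ minimizes $x_k(d)/y(d)$, with ties allowed, and that the minimum is at most 1.

Let $q_{\max}=\max_{k\le m}x_k(z_k)/w(z_k)$ be the final stop limit of the hash algorithm. The restriction of $q_{\max}w$ to $V_K$ is feasible, and the pointwise infimum of feasible functions is feasible. Hence there is a least feasible function $\hat w_K$, and

$$\hat w_K\le q_{\max}\,w.\tag{3}$$

The decoded set $\hat w$ is $\hat w_K$ for $K=\{1,\dots,m\}$.

> **Algorithm 1: Weight decoding.**
> Start with $y=0$ and repeat both steps until $y$ no longer changes.
> 1. For all $k\in K$ compute $q_k=\min\big(1,\min_{d\in V_K}x_k(d)/y(d)\big)$. This requires only the points of $d$ up to $y(d)$.
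> 2. For all $e\in V_K$ set $y(e)\leftarrow\max\{x_k(e)/q_k:\ k\in K,\ z_k=e\}$.

Step 1 is a run of the hash algorithm with its stop limit fixed at 1. The update is monotone in $y$, never decreases $y$, and has the feasible functions as its fixed points. All iterates are therefore at most $\hat w_K$.

By minimality, every $e\in V_K$ has a *witness*, which is a component $k\in K$ with $z_k=e$ such that

$$\hat w_K(e)=x_k(e)\qquad\text{or}\qquad \hat w_K(e)=x_k(e)\,\hat w_K(d)/x_k(d)\ \text{ for some }d\ne e.$$

Otherwise $\hat w_K(e)$ could be lowered. In the first case we call $e$ a root, and in the second we call $d$ its parent.

Put $t(e)=w(e)/\hat w_K(e)$. Almost surely $x_k(e)/w(e)<x_k(d)/w(d)$, so $t(d)<t(e)$. The parent relation is thus a forest. By induction, an element at depth $j$ has its final value after $j+1$ rounds. Algorithm 1 therefore returns $\hat w_K$ after at most $H+2$ rounds, where $H$ is the largest depth.

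The same induction shows that every function satisfying (2) for the witnesses is at least $\hat w_K$. Consequently, *removing a component that is not a witness does not change $\hat w_K$.*

To predict further components, let $\hat z_k(y)=z_k(y)$ if $\min_dx_k(d)/y(d)\le1$. Otherwise $\hat z_k(y)$ is undefined and is regarded as unequal to everything.

**Lemma 1.** For all algorithms, every fixed $K$ and every $k\notin K$,
$$\Pr\big(\hat z_k(\hat w_K)\ne z_k(w)\big)\le\frac{v(w)}{|K|+1}.$$

*Proof.* Let $L=K\cup\{k\}$. If $l\in L$ is not one of the $|V_L|$ witnesses of $L$, then $\hat w_{L\setminus\{l\}}=\hat w_L$. By (2), $z_l$ is then a minimizer under these weights, with minimum at most 1. Almost surely it is the only minimizer, because $\hat w_{L\setminus\{l\}}$ depends only on the other components.

So at most $|V_L|$ components of $L$ are predicted wrongly from the others. By exchangeability, the probability in question is at most $\mathbb E|V_L|/|L|$. Finally, $\mathbb E|V_L|\le\sum_d\min(1,|L|\,p(d))\le v(w)$. ∎

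For the uncorrelated algorithms, apply this proof with an additional independent component $m+1$. Given $\hat w$, that component differs for $w$ and $\hat w$ with probability $1-J_P(w,\hat w)$. Hence

$$\mathbb E[1-J_P(w,\hat w)]\le\sum_d\min\Big(\frac1{m+1},p(d)\Big)\le\frac{v(w)}m,$$

which is the error bound of Theorem 1.

### 2.3 Decoding Time

The forest could be a path, but it is shallow with high probability.

**Lemma 2.** Let $r=\min(n,m)$. For the uncorrelated algorithms, $\mathbb E\,2^H\le r(r+1)$.

*Proof.* Normalize $w$ to total weight 1 and write $\hat w=\hat w_K$. Put $\tau_k=x_k(z_k)/w(z_k)$, and $\xi_k(d)=x_k(d)-w(d)\tau_k$ for $d\neq z_k$ in the support. Given the signature, these variables are independent and standard exponential, by memorylessness. Inequality (2) and the witness equations give

$$t(e)=\min_{k\in K:\,z_k=e}\ \min\Big(\frac1{\tau_k},\ \min_{d\in V_K\setminus\{e\}}\Big(t(d)+\frac{\xi_k(d)}{\tau_k\hat w(d)}\Big)\Big).$$

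This describes a process in time. Element $d$ is *settled* at time $t(d)$, which determines $\hat w(d)=w(d)/t(d)$. It then starts an exponential clock of rate $\tau_k\hat w(d)$ for every component $k$ whose winner is unsettled. Component $k$ *fires* when its first clock rings, or at time $1/\tau_k$ if that is earlier, and this settles $z_k$. Let $e_1,e_2,\dots$ be the order of settlement. We need two facts.

(i) Condition on the signature, the $\tau_k$, and the firing components and times. Each non-root $e_j$ then has parent $e_i$, $i<j$, with probability proportional to $\hat w(e_i)$, independently for different $j$. This is the usual rule for competing exponential clocks.

(ii) The list $e_1,e_2,\dots$ is distributed as the distinct values of $|K|$ independent draws from $w$, in order of first appearance. Indeed, given the signature and the earlier firings, all components with unsettled winners have been subject to the same conditioning. The next one to fire is therefore uniform among them.

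Put $b_j=w(e_j)/\sum_{i\le j}w(e_i)$. Since $t(e_j)$ increases with $j$,
$$a_j:=\hat w(e_j)\Big/\sum_{i\le j}\hat w(e_i)\ \le\ b_j.$$
Under the conditioning in (i), let $g_j$ be the expectation of $2^{\operatorname{depth}(e_j)}$. Let $\bar g_j$ be the average of $g_1,\dots,g_j$ with weights $\hat w(e_i)$. Then $\bar g_1=1$ and $g_j\le2\bar g_{j-1}$, so
$$\bar g_j=(1-a_j)\bar g_{j-1}+a_jg_j\le(1+b_j)\,\bar g_{j-1}.$$
As $b_1=1$, this gives $g_j\le\prod_{i<j}(1+b_i)$. Continue the draws in (ii) until $r$ distinct elements have appeared. Summing over $j$ yields $\mathbb E2^H\le r\,\mathbb E\prod_{j\le r}(1+b_j)$.

The list $e_1,\dots,e_r$ has probability $\prod_jw(e_j)/(1-\sum_{i<j}w(e_i))$. Condition on the set $\{e_1,\dots,e_j\}$ and on $e_{j+1},\dots,e_r$, which determines $b_{j+1},\dots,b_r$. Exchanging $e_j$ with a lighter earlier element increases the probability of the list. Lighter elements are thus more likely to be in position $j$, and the conditional mean of $b_j$ is at most $1/j$. Applying this for $j=1,\dots,r$ gives
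$$\mathbb E\prod_{j\le r}(1+b_j)\le\prod_{j\le r}(1+1/j)=r+1.\qquad∎$$

Let $P$ be the number of points $x$ of input elements $d$ with $x\le q_{\max}w(d)$. By (3), each round costs $O(m+P)$. The values $x_k(z_k)$ are also among these points.

For ProbMinHash1, order all points by $x/w(d)$. Their labels are independent and uniform, so $P$ is the coupon collector's time for $m$ coupons, and $\mathbb EP^2=O(m^2\log^2m)$. For ProbMinHash2, which omits repeated labels of an element, $P$ is stochastically smaller.

Lemma 2 gives $\mathbb E(H+2)^2=O(\log^2m)$. By the Cauchy–Schwarz inequality, the expected time is $O(m\log^2m)$. This completes the proof of Theorem 1.

### 2.4 Similarity Estimation

Split the components into halves $K_1,K_2$ of size $s=m/2$. Each half is used to predict the collisions in the other. For $k\in K_i$, let $K'$ be the other half and put

$$\hat C_k=\mathbb 1\big(\hat z_k(\hat w_{A,K'})=\hat z_k(\hat w_{B,K'})\big).$$

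For the correlated algorithms, let $\mathcal S$ record, for every element and interval, the half that contains its label. For the uncorrelated algorithms $\mathcal S$ is trivial. In both cases the hash values of the two halves are independent given $\mathcal S$.

Let $\mathcal F_i$ consist of $\mathcal S$ and the hash values of the half $K'$. Put $\mu_i=\mathbb E[\hat C_k\mid\mathcal F_i]$ for $k\in K_i$. The estimator is

$$\tilde J=\frac{\mu_1+\mu_2}2+\frac1m\sum_{k=1}^m(C_k-\hat C_k).\tag{4}$$

The number $\mu_i$ depends only on the decoded weights and on the labels of the decoded elements, so it is determined by the signatures and the generator.

For the uncorrelated algorithms it has a closed form. Let $J_e$ be the terms of (1) for the decoded pair, and let $y_e$ be the smaller decoded weight of $e$. Element $e$ wins for both sets with hash value $x$ with density $\exp(-x/J_e)$. Hence

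$$\mu_i=\sum_eJ_e\,\big(1-\exp(-y_e/J_e)\big).$$

All $J_e$ can be found by sorting in time $O(m\log m)$ [1]. The predictions take one further run of step 1 per decoded set. Together with Section 2.3, this gives the time bound of Theorem 2.

For the variance, put $\Gamma_i=\mathbb E[C_k\mid\mathcal S]$ for $k\in K_i$, and

$$\Gamma=\frac{\Gamma_1+\Gamma_2}2,\qquad R_i=\frac1s\sum_{k\in K_i}(C_k-\hat C_k)-(\Gamma_i-\mu_i).$$

Then $\tilde J=\Gamma+\frac12(R_1+R_2)$, with $\mathbb E\Gamma=J_P$ and $\mathbb E[R_i\mid\mathcal F_i]=0$. So $\tilde J$ is unbiased. Since $\Gamma$ is a function of $\mathcal S$, it is uncorrelated with both $R_i$, and

$$\operatorname{Var}\tilde J\le\operatorname{Var}\Gamma+\tfrac12\big(\mathbb ER_1^2+\mathbb ER_2^2\big).\tag{5}$$

**Lemma 3.** For $k\in K_i$,
$$\mathbb ER_i^2\le\frac{\Pr(C_k\ne\hat C_k)}{s-1},\qquad\operatorname{Var}\Gamma\le\frac{J_P(1-J_P)}{(m-1)^2}.$$

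For the uncorrelated algorithms this is immediate: $\Gamma$ is constant, and the summands of $R_i$ are independent given $\mathcal F_i$. The correlated case is proved in Section 2.5.

The event $C_k\ne\hat C_k$ requires a wrong prediction for $w_A$ or $w_B$. By Lemma 1 its probability is at most $(v(w_A)+v(w_B))/(s+1)$. Substituting into (5) gives

$$\operatorname{Var}\tilde J\le\frac{v(w_A)+v(w_B)}{s^2-1}+\frac1{4(m-1)^2},$$

which implies Theorem 2.

### 2.5 Correlated Components

For the correlated algorithms, $\Gamma_1$ and $\Gamma_2$ may each fluctuate on the scale $m^{-1/2}$. The point of Lemma 3 is that these fluctuations cancel in the average. We use two covariance formulas.

First, let $(Y_d,Y_d')$ be finitely many independent pairs, each exchangeable. Let $T_d$ be the self-adjoint operator on centered functions defined by $\langle\phi,T_d\psi\rangle=\mathbb E\,\phi(Y_d)\psi(Y'_d)$. The orthogonal Hoeffding decomposition $f=\mathbb Ef+\sum_{U\ne\emptyset}f_U$ gives

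$$\operatorname{Cov}(f(Y),f(Y'))=\sum_{U\ne\emptyset}\Big\langle f_U,\Big(\bigotimes_{d\in U}T_d\Big)f_U\Big\rangle,\qquad\sum_{U\neq\emptyset}\|f_U\|^2=\operatorname{Var}f.\tag{6}$$

Second, consider a sequence of independent pairs of Bernoulli trials, with success probability $\beta$ and covariance $\kappa$ within each pair. Let $N,N'$ be the times of the first successes in the two coordinates. The martingale differences
$$\varphi_j(N)=\mathbb 1(N\ge j)\,(\mathbb 1(N=j)-\beta)$$
form an orthogonal basis of the centered functions of $N$, with squared norms $\beta(1-\beta)^j$. Moreover, $\mathbb E\varphi_j(N)\varphi_{j'}(N')$ is zero for $j\ne j'$ and equals $\kappa((1-\beta)^2+\kappa)^{j-1}$ for $j=j'$. The operator of $(N,N')$ is therefore diagonal in this basis, with eigenvalues

$$\frac\kappa{\beta(1-\beta)}\Big(1-\beta+\frac\kappa{1-\beta}\Big)^{j-1}.\tag{7}$$

*Proof of Lemma 3.* Condition on $\mathcal F_i$. Then $C_k-\hat C_k=f(x_k)$ with the same function $f$ for all $k\in K_i$, where $x_k=(x_k(d))_d$, and different elements remain independent.

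For distinct $k,l\in K_i$, the points $x_k(d)$ and $x_l(d)$ are independent given their intervals. Their operator thus averages over intervals and then applies the operator of the two interval indices. For ProbMinHash4 the indices are drawn without replacement from $s$ values, which gives $-\frac1{s-1}$ times the identity. For ProbMinHash3 we count only the intervals assigned to $K_i$ and use (7) with $\beta=1/s$ and $\kappa=-1/s^2$. The eigenvalues are $-\frac1{s-1}\big(\frac{s-2}{s-1}\big)^{j-1}$.

In both cases the spectrum of $T_d$ lies in $[-\frac1{s-1},0]$. The terms of (6) with $|U|=1$ are therefore nonpositive, and
$$\operatorname{Cov}(f(x_k),f(x_l))\le\operatorname{Var}f/(s-1)^2.$$
The average of $s$ terms has variance at most $\frac1s\big(1+\frac1{s-1}\big)\operatorname{Var}f=\operatorname{Var}f/(s-1)$. Since $f^2=\mathbb 1(C_k\ne\hat C_k)$, the first bound follows by taking expectations.

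For the second bound we drop the conditioning. Let $N_k$ be the vector of interval indices of component $k$, and let $h(N_k)=\mathbb E[C_k\mid N_k]$. Then $\Gamma_i=\mathbb E[h(N_k)\mid\mathcal S]$ for $k\in K_i$. Obtain $N'_k$ by redrawing all labels within their halves. For $k\in K_1$ and $l\in K_2$,

$$\operatorname{Var}\Gamma=\tfrac12\big(\operatorname{Cov}(h(N_k),h(N_k'))+\operatorname{Cov}(h(N_k),h(N_l))\big).$$

Let $T_+$ and $T_-$ be the single-element operators of these two pairs.

For ProbMinHash4, the two indices coincide with probability $2/m$ and $0$, respectively, and are otherwise uniform over distinct pairs. Hence $T_\pm$ is $\pm\frac1{m-1}$ times the identity.

For ProbMinHash3, formula (7) applies with $\beta=1/m$ and $\kappa=\pm1/m^2$. It gives a common eigenbasis with eigenvalues $\pm\gamma_\pm^{j-1}/(m-1)$, where $\gamma_\pm=1-\frac1m\pm\frac1{m(m-1)}$. For all $j\geq0$,
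$$0\le\gamma_+^j-\gamma_-^j\le\frac{\gamma_+-\gamma_-}{1-\gamma_-}=\frac2m.$$

For both algorithms we thus have $\|T_\pm\|\le\frac1{m-1}$ and $\|T_++T_-\|\le\frac2{m(m-1)}$. In (6), use the latter bound for $|U|=1$ and the former for $|U|\ge2$. This gives $\operatorname{Var}\Gamma\le\operatorname{Var}h/(m-1)^2$, and $\operatorname{Var}h\le\operatorname{Var}C_k=J_P(1-J_P)$. ∎

For the correlated algorithms, $\mu_i$ can be replaced by an average over $m^2$ components simulated given $\mathcal F_i$. This takes expected polynomial time, keeps the estimator unbiased, and adds at most $1/(4m^2)$ to the variance.

### 2.6 Extreme Similarities

Counting is already very accurate when $J_P$ is close to 0 or 1. A small change ensures that (4) is never worse by more than a constant factor.

Give three prediction rules a score on the training set $K$:

- The constant prediction 0 scores the number of collisions in $K$.
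- The constant prediction 1 scores the number of non-collisions in $K$.
- The decoder scores $|V_K(w_A)|+|V_K(w_B)|$.

Use the rule with the least score, breaking ties in a fixed order. The bound (5) and Lemma 3 remain valid for this predictor.

Let $\sigma$ be the least score on a set $L$ of $s+1$ components, and predict each component of $L$ from the others. Each rule makes at most as many errors as its score on $L$. Removing one component lowers a score by at most 2, so every rule that is ever selected has score at most $\sigma+2$ on $L$. There are thus at most $3(\sigma+2)\le9\sigma$ errors if $\sigma\ge1$, and none if $\sigma=0$.

By exchangeability, $\Pr(C_k\ne\hat C_k)\le9\,\mathbb E\sigma/(s+1)$. The modified estimator is therefore unbiased, with variance

$$O\Big(\min\Big(\frac{J_P(1-J_P)}m,\ \frac{v(w_A)+v(w_B)}{m^2}\Big)\Big).$$

## 3 Optimality

We prove Theorem 3 by bounding the average error under random weights that are independent of the hash values. We may assume that estimators are deterministic and take values in $[0,1]$.

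Write $v=v(\pi)$ and sort the support by decreasing $\pi$. Let $G$ contain the elements of odd rank and $F$ those of even rank. Then

$$\pi(G)\ge\frac12,\qquad\sum_{d\in F}\min(1,m\pi(d))\ge\frac{v-1}2\ge\frac v4.\tag{8}$$

All weighted sets below equal $\pi$ on $G$, so they belong to $\mathcal W(\pi)$.

### 3.1 Weights

Let $w_A(d)$ be independent and uniform on $(0,\pi(d))$ for $d\in F$. Fix the hash values and all weights except $w_A(d)$. As $w_A(d)$ grows, a component changes only when $d$ takes it over. The signature is thus constant on each of at most $M+1$ intervals, where $M$ is the number of components won by $d$ at weight $\pi(d)$. By (8), $\mathbb EM\le2m\pi(d)$.

Suppose $\Phi(w_A)$ increases in $w_A(d)$ with slope at least $\alpha$, and $g$ is any function of the signature and the hash values. On one of these intervals, of length $\ell$, the integral of $|g-\Phi|$ is at least $\alpha\ell^2/4$. Convexity gives

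$$\mathbb E|g-\Phi|\ \ge\ \mathbb E\,\frac{\alpha\,\pi(d)}{4(M+1)}\ \ge\ \frac{\alpha\min(1,m\pi(d))}{12\,m}.\tag{9}$$

Now take any decoder, and let $\hat p$ be its normalized output. Let $\delta$ be the total variation distance between $\hat p$ and the normalization $p$ of $w_A$. Then $\delta\le1-J_P(w_A,\hat p)$, because $J_P$ is the probability of agreement in a coupling of the two distributions.

The function $\chi(u)=\min(1,\pi(G)/u)$ is 2-Lipschitz, and $w_A=\chi(p(G))\,p$. So $g=\chi(\hat p(G))\,\hat p$ satisfies $\sum_d|g(d)-w_A(d)|\le4\delta$. Apply (9) with $\Phi=w_A(d)$ and sum over $F$. By (8), $\mathbb E\delta\ge v/(192m)$, which proves (a).

### 3.2 Similarity

Let $F_1=\{d\in F:\pi(d)\ge\frac1{4m}\}$, $F_2=F\setminus F_1$ and $\lambda=\pi(F_2)$. By (8), either $|F_1|\ge v/8$ or $m\lambda\ge v/8$.

**Many heavy elements.** Suppose $|F_1|\ge v/8$, and take $w_A$ as above. For $d\in F$ draw independent uniform signs $\epsilon_d$. Set $w_B(d)=\pi(d)$ if $\epsilon_d=1$, and $w_B(d)=0$ otherwise.

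With $\rho_e=w_A(e)/w_B(e)\in(0,\infty]$, definition (1) reads

$$J_P=\sum_{e:\,w_B(e)>0}\frac{w_A(e)}{Z_e},\qquad Z_e=\sum_d\max(w_A(d),\rho_ew_B(d)).$$

Here $\pi(G)+w_A(F)\le Z_e\le1$. The function $J_P$ is continuous and piecewise smooth in $w_A(d)$. If $\epsilon_d=-1$, its derivative is $-\sum_{e:\,w_B(e)>0}w_A(e)/Z_e^2\le-\frac12$. If $\epsilon_d=1$, its derivative is

$$\frac1{Z_d^2}\sum_{e:\,\rho_e>\rho_d}w_A(e)-\sum_{e:\,\rho_e<\rho_d}\frac{w_A(e)}{Z_e^2}\ \ge\ \pi(G)-\frac{w_A(F)}{(\pi(G)+w_A(F))^2}\ \ge\ \pi(G)-\frac1{4\pi(G)}\ \ge\ 0,$$

because $\rho_e=1>\rho_d$ on $G$. Therefore $\Phi_d(w_A)=\mathbb E_\epsilon[\epsilon_dJ_P]$ increases in $w_A(d)$ with slope at least $\frac14$.

For any estimator $J^*$, the quantity $g_d=\mathbb E_\epsilon[\epsilon_dJ^*]$ depends only on the signature of $w_A$ and the hash values. Bessel's inequality for the orthonormal signs, followed by (9), gives

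$$\mathbb E(J^*-J_P)^2\ge\sum_{d\in F_1}\mathbb E(g_d-\Phi_d)^2\ge\frac{|F_1|}{(192m)^2}\ge\frac v{8\cdot192^2\,m^2}.$$

**Much light mass.** Suppose $m\lambda\ge v/8$. Draw $\theta$ uniformly from $[0,1]$. Let $A$ consist of $G$ and of each element of $F_2$ independently with probability $\theta$. Take $w_A=\pi\mathbb 1_A$ and $w_B=\pi$, so that $J_P=\pi(A)$.

Let $Q$ be the set of $d\in F_2$ that beat all elements of $G$ in some component under the weights $\pi$. It depends only on the hash values, and $\Pr(d\in Q)\le2m\pi(d)\le\frac12$. Hence $\mathbb E|Q|\le2m\lambda$ and $\mathbb E\,\pi(F_2\setminus Q)\ge\lambda/2$.

Both signatures are determined by the hash values and $A\cap Q$. Given these data and $\theta$, the mean of $J_P$ is a known term plus $\theta\,\pi(F_2\setminus Q)$. The data contain $|Q|$ Bernoulli trials with parameter $\theta$, after which the mean posterior variance of $\theta$ is $1/(6(|Q|+2))$. By the Cauchy–Schwarz inequality and $m\lambda\ge\frac14$,

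$$\mathbb E(J^*-J_P)^2\ge\mathbb E\,\frac{\pi(F_2\setminus Q)^2}{6(|Q|+2)}\ge\frac{\lambda^2}{48(m\lambda+1)}\ge\frac v{1920\,m^2}.$$

This proves (b). ∎

### 3.3 Practical Considerations

The gain is large when signatures contain many repeated elements. For the example in [2] with weight pairs $(3,20)$ and $(30,7)$, we have $J_P\approx0.35$. At $m=2^{14}$, the bound of Theorem 2 is more than 200 times smaller than $J_P(1-J_P)/m$. For Zipf weights $w(j)\propto j^{-a}$ with $a>1$, we have $v=O(m^{1/a})$ for every $n$, so the variance is $O(m^{1/a-2})$. When $v$ is of order $m$, Theorem 3 shows that only a constant factor can be gained in the worst case.

Decoding and prediction are needed only once per signature. For the uncorrelated algorithms, comparing two prepared signatures then takes one pass and two sorts of the distinct elements.

The decoded weights serve other purposes as well. The normalized weighted Jaccard similarity equals $(1-\delta)/(1+\delta)$, where $\delta$ is the total variation distance of the two normalized sets. By Theorem 1 and the triangle inequality, it can be estimated from uncorrelated signatures with mean absolute error at most $2(v(w_A)+v(w_B))/m$.

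Access to the generator is essential. For $w_A=(\theta,1-\theta)$ and $w_B=(1,0)$ we have $J_P=\theta$. Without the hash values, uncorrelated signatures are just $m$ Bernoulli trials, and the worst-case mean squared error is of order $1/m$.

## 4 Outlook

We have not optimized the constants, and we report no experiments. For the correlated algorithms we proved the optimal variance, but neither the reconstruction bound of Theorem 1 nor a near-linear running time. Our method needs the elements in the signature, so it does not apply after a reduction to $b$ bits. It would also be interesting to know whether the error for $J_N$ can be lowered from $v/m$ to $\sqrt v/m$.

## 5 Conclusion

A ProbMinHash signature holds more information than counting equal components extracts. Regenerating the hash values of its elements gives an unbiased estimate of the probability Jaccard similarity with variance $O(v/m^2)$. This order is optimal for all estimators and all correlations between components. For small or skewed weighted sets, the improvement over counting grows without bound with the signature size.
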